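# How Clean Is the Clean Reference? Limits on Backdoors Hidden in the Dither of One Narrow Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Choudhary et al. call a backdoor in a pre-trained classifier undetectable if its weights cannot be told apart from a reference model, namely the same classifier with a small Gaussian dither added. This guarantee has force only if the reference has no comparable trigger of its own. We study the **gap**: the factor by which the smallest trigger of the reference exceeds the planted one.

We consider attacks on one dithered layer, with triggers added to that layer's $d$-dimensional input. We assume that the layer's width is at most a constant fraction of the Dvoretzky dimension of the trigger set, and that the attack succeeds with a margin above the dither noise. For every such undetectable attack, whatever the later layers compute, the planted trigger transfers to the reference. The gap is at most $1+o(1)$ for $\ell_2$ triggers at width $o(d)$, and at most $16$ for $\ell_\infty$ triggers. For bounded $k$-sparse triggers with $k\le\sqrt d$ and $m$ dithered neurons, it is $O(1+(m/\log d)^{1/4})$. These bounds use no hardness assumption.

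The last bound is tight, including the logarithm. Under the Sparse PCA assumption of Choudhary et al., with $k=\lfloor d^\alpha\rfloor$, $\alpha<1/2$ and $m\gg\log d$, we attain every gap $o((m/\log d)^{1/4})$. The attack works on bias-free ReLU heads of any depth that meet explicit margin conditions, and its reference is provably robust to all triggers of the larger size.

## 1 Introduction

A backdoor is undetectable when no efficient auditor can distinguish the delivered model from a clean one. Goldwasser et al. [2] achieved this for networks with random weights. Pre-trained weights come with no known distribution, so Choudhary et al. [1] supply one: they add Gaussian dither to a fixed classifier and declare the result clean. Their Sparse Backdoor then hides a sparse spike in the dither.

Their argument for cleanliness bounds the effect of the dither on each *fixed* input [1, Lemma 6.2], and then uses that bound for all inputs at once [1, Lemma 6.3]. A trigger, however, can be chosen after the dither is drawn. If the reference has a trigger as small as the planted one, an auditor who rejects both models makes no mistake. This raises a question about every attack in the framework: *how much smaller than the reference's own triggers can an undetectable trigger be?*

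We answer it for one narrow dithered layer, in the feature-space trigger model of [1, Section 5.1]. Throughout, attacks must succeed with a margin above the dither noise, and auditors may know the pre-trained weights. Our contributions are the following.

- **A limit on all attacks.** Any undetectable trigger can be converted into a trigger for the reference. Under the width restrictions below, the gap is at most:

| Triggers | Layer width | Largest possible gap |
|---|---|---|
| $\ell_2$ | $o(d)$ | $1+o(1)$ |
| $\ell_\infty$ | $\le cd$ | $16$ |
| bounded $k$-sparse, $k\le\sqrt d$ | $\le ck\log d$ | $O(1+(m/\log d)^{1/4})$ |

- **A matching attack.** For any symmetric convex trigger set, a gap yields a pseudo-Gaussian matrix with a hidden, strongly stretched direction. Conversely, such a matrix yields an attack on every bias-free head meeting our margin conditions. Under Sparse PCA hardness with $\alpha<1/2$ and $m\gg\log d$, this shows that the third row is tight.

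- **A test for the multi-layer Sparse Backdoor.** When the second-layer spike-to-dither ratio diverges, a one-dimensional variance test detects that attack with advantage $1-o(1)$.

## 2 Related Work

### 2.1 Provably Undetectable Backdoors

The closest work is [1], whose reference distribution and hardness assumption we adopt. Our attack uses an idea from the random ReLU construction of [2]: a variance spike raises the mean of rectified activations. That paper also connects undetectability with the difficulty of certifying robustness. Eggen et al. [4] object that the dithered reference is not a natural weight distribution, and propose an attack whose undetectability is conjectural.

Bogdanov, Rosen and Vafa [3] introduce *backdoor strength*, which compares the planter with an efficient outsider. They obtain exponential strength for collisions in networks with a frozen Gaussian first layer and discrete inputs. They also report, crediting Christ and Gunn, that the lattice-based construction of [2] has strength below one. Our gap is an analogue for misclassification triggers in pre-trained weights. We know of no earlier bound on it that covers all attacks.

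### 2.2 Random Matrices and Certification

Daniely and Schacham [5] use surjectivity of dimension-reducing random layers to find adversarial examples in random networks. We apply a similar idea to the dither, restricted to the kernel of arbitrary fixed weights. The proof uses Milman's net argument and Gordon's inequality [11, 12].

Our test for sparse triggers is the classical coherence bound, used for Sparse PCA in [6]. The hardness of certifying sparse operator norms is studied in [7, 8], and our biclique reduction follows the approach of [7]. Random rotations appear in the reductions of [9].

## 3 Preliminaries

All quantities may depend on $d\to\infty$, and "whp" means with probability $1-o(1)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\odot$ for the entrywise product. The vector $g$ and the $m\times d$ matrix $G$ have independent standard Gaussian entries.

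### 3.1 Model Architecture

Features $x\sim\mathcal D$ lie in $\mathbb R^d$ and satisfy $|x|\le B$. The pre-trained head is $f(x)=\arg\max F(Wx)$. Here $W\in\mathbb R^{n\times d}$ is the first layer, with one row per neuron, and $F$ is everything after it, including the activation. The margin of class $y$ is
$$M_y(z)=F(z)_y-\max_{y'\ne y}F(z)_{y'}.$$
Each $M_y$ is $\Lambda$-Lipschitz.

A fixed set of $m\le n$ neurons is dithered, and $J\in\mathbb R^{n\times m}$ is the corresponding coordinate inclusion. For $H\in\mathbb R^{m\times d}$, let $f_H$ be the head with first layer $W+\tau JH$. The **reference** is $f_G$.

### 3.2 Trigger Sets

A trigger set is an origin-symmetric convex body $K\subset\mathbb R^d$, with norm $\|\cdot\|_K$. Put
$$w=\mathbb E\max_{s\in K}\langle g,s\rangle,\qquad r=\max_{s\in K}|s|,\qquad n_K=(w/r)^2 .$$
We call $n_K$ the Dvoretzky dimension of $K$. The layer is **narrow** if $n\le n_K/400$ and $n_K\to\infty$.

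For the Euclidean ball $n_K\sim d$, and for the cube $[-1,1]^d$ we have $n_K=2d/\pi$. Sparse triggers are described by
$$K_k=\{s:\|s\|_\infty\le1,\ \|s\|_1\le k\},$$
the convex hull of the $k$-sparse sign vectors. For $k\le\sqrt d$ it has $r=\sqrt k$, $w=\Theta(k\sqrt{\log d})$ and $n_K=\Theta(k\log d)$.

### 3.3 Sparse PCA

Efficient algorithms are polynomial-size circuits with real arithmetic. A random $m\times d$ matrix is **pseudo-Gaussian** if every efficient test has advantage $o(1)$ in distinguishing it from $G$.

**Assumption 1 (Sparse PCA Hardness).** Let $k=\lfloor d^\alpha\rfloor$ with $0<\alpha<1/2$, and let $v$ be a uniformly random unit vector with $k$ nonzero entries $\pm1/\sqrt k$. If $\theta=o(k\sqrt{\log d/m})$, then the matrix with $m$ rows drawn independently from $\mathcal N(0,I+\theta vv^\top)$ is pseudo-Gaussian.

This is Assumption 1 of [1], with the prior on $v$ and the non-uniformity made explicit. We omit $\alpha=1/2$ because the stated range then includes $\theta\gg\sqrt{d/m}$, which the sum of squared entries detects. Only our positive results use the assumption.

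## 4 Attack Formalization

### 4.1 Backdoor Objective

Fix a target class $y_t$, and let $\mathcal D'$ be $\mathcal D$ conditioned on $f(x)\ne y_t$. An attack of size $\rho$ is an efficient sampler of pairs $(H,\Delta)$ with $\Delta\in\rho K$. It is **admissible with error $\epsilon$** if the following hold for some $\gamma>0$.

- **Undetectability.** $H$ is pseudo-Gaussian.
- **Attack success.** $M_{y_t}((W+\tau JH)(x+\Delta))\ge\gamma$ with probability at least $1-\epsilon$ over $(H,\Delta)$ and an independent $x\sim\mathcal D'$.
- **Calibrated dither.** $2\Lambda\tau B(\sqrt m+t)<\gamma$ for some $t\to\infty$.

The last condition is the one-layer form of Assumption 3 in [1], applied to the margin that the trigger achieves.

### 4.2 Cleanliness

**Definition 4.1 (Gap).** The reference is *$R$-clean* if
$$\mathbb E_G\sup_{\Delta\in RK}\ \Pr_{x\sim\mathcal D'}[f_G(x+\Delta)=y_t]=o(1).$$
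An attack of size $\rho$ has *gap $\Gamma$* if it is admissible with error $o(1)$ and the reference is $\Gamma\rho$-clean.

### 4.3 Threat Model

As in the proofs of [1], the auditor may know the pre-trained weights. Any change outside the dithered neurons is then visible, so the form $W+\tau JH$ loses no generality. We do not assume that $H$ is a spiked Gaussian.

## 5 A Backdoor with a Clean Reference

### 5.1 Signal Model

**Definition 5.1 (Planting).** A *$\lambda$-planting* is an efficient sampler of pairs $(H_0,s)$ such that $H_0$ is pseudo-Gaussian, $s\in K$, and $|H_0s|\ge\lambda$ whp.

In a narrow layer, a true Gaussian matrix stretches $K$ by only $O(w)$. A planting with $\lambda\gg w$ therefore hides a direction that the reference lacks.

The attacker does not control the signs of $H_0s$, but can control its variance at each neuron. ReLU turns variance into mean. We measure how well this favors the target class by the **affinity**
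$$\kappa=\max_{p\in[0,1]^m}\frac{\mathbb E\,M_{y_t}(J(p\odot g))}{\Lambda\sqrt m}.$$

**Assumption 2 (Robust Pre-trained Head).** $F$ is positively homogeneous, as is any bias-free ReLU network. We have $m\le n_K$, $\kappa>0$ and $\kappa^2m\to\infty$. There are $R,\gamma,Z>0$ with $B\sqrt m\le Rw$ such that, for all $x\in\operatorname{supp}\mathcal D$ and $\Delta\in RK$,
$$M_{f(x)}(W(x+\Delta))\ge\gamma,\qquad |W(x+\Delta)|\le Z.$$

Write $\nu=\gamma/(\Lambda Z)$ for the normalized margin. Homogeneity gives $M_y(z)\le\Lambda|z|$, so $\kappa,\nu\le1$.

Appendix B bounds $\kappa$ from below using one example of the target class. It also constructs heads with $\kappa,\nu=\Omega(1)$ for every $K$.

### 5.2 Attack Construction

> **Algorithm 1.** Let $p$ attain $\kappa$.
> 1. Independently draw $(H_0,s)$ from the planting, a Haar-random orthogonal $Q\in\mathbb R^{m\times m}$, and a standard Gaussian $G'\in\mathbb R^{m\times d}$.
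> 2. Set $H=\operatorname{diag}(p_j)\,QH_0+\operatorname{diag}\big(\sqrt{1-p_j^2}\big)\,G'$.
> 3. Output the weights $W+\tau JH$ and the trigger $\Delta=\rho s$.

The later layers are left unchanged. Their pre-trained weights carry the signal to the target class.

## 6 Theoretical Analysis

We first bound the gap of every attack, and then show that Algorithm 1 meets the bound. Full proofs are in Appendix A.

### 6.1 Trigger Transfer

**Lemma 6.1 (Steering).** For any $W$ with $m\le n\le n_K/400$, with probability at least $1-e^{-n_K/800}$ the set $G(K\cap\ker W)$ contains the Euclidean ball of radius $w/10$ in $\mathbb R^m$.

So inputs that the pre-trained layer cannot see steer the dithered neurons in every direction.

**Theorem 6.2 (Trigger Transfer).** Let the layer be narrow. Take any admissible attack of size $\rho$ and error $\epsilon$, and let $G$ be independent of it. There is a vector $\Delta'$, depending on $(G,H,\Delta)$ but not on $x$, such that whp
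$$W\Delta'=W\Delta,\qquad G\Delta'=H\Delta,\qquad \|\Delta'\|_K\le2\rho+10|H\Delta|/w .$$
Moreover, for $x\sim\mathcal D'$,
$$\Pr[f_G(x+\Delta')=y_t]\ge1-\epsilon-o(1).$$

*Proof Sketch.* Add to $\Delta$ a vector in $\ker W$ that makes the dither reproduce $H\Delta$. The two models then differ only in how the dither acts on $x$, which calibration controls. ∎

**Theorem 6.3 (Limits on the Gap).** In Theorem 6.2, $\Delta'$ can be chosen to lie in $\Gamma\rho K$ whp, where:

- (a) $\Gamma=1+O(\sqrt{(n+\log d)/d})$ for the Euclidean ball;
- (b) $\Gamma=16$ for the cube;
- (c) $\Gamma=O(1+(m/\log d)^{1/4})$ for $K_k$ with $k\le\sqrt d$.

Hence no attack has a gap this large. In (c), if $\Delta$ is $k$-sparse then $\Delta'$ can be taken $(2k+2n+1)$-sparse.

*Proof Sketch.* The matrix $H$ passes every efficient test that $G$ passes whp. Testing operator norms and column inner products bounds $|H\Delta|$ for all $\Delta$ at once. ∎

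**Implications.** Anyone can compute $\Delta'$ by running the attack privately and solving a convex program. Requiring only that the reference's triggers be hard to find would therefore not help.

A linear head with a fixed number of classes has constant $n$. The ResNet-18 and ViT heads of [1] have this shape. For such heads the gap is bounded in all three geometries.

### 6.2 Correctness and Undetectability

**Theorem 6.4 (Attack).** Suppose that Assumption 2 holds and that there is a $\lambda$-planting with
$$\Gamma:=\frac{\kappa\nu\lambda}{80\,w}\ge1 .$$
Then Algorithm 1 with $\tau=\gamma/(8\Lambda Rw)$ and $\rho=R/\Gamma$ has gap $\Gamma$. Moreover, whp over the weights and $x\sim\mathcal D$, we have $f_H(x)=f(x)$, and $f_G(x+\Delta)=f(x)$ for all $\Delta\in RK$ simultaneously.

*Proof Sketch.* In the reference, no trigger in $RK$ moves the dither term by more than $3\tau Rw$. In the backdoored model, the trigger injects noise of size $\tau\rho\lambda$ with profile $p$, which outweighs the clean input. ∎

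### 6.3 The Optimal Gap

**Corollary 6.5 (Gaps and Plantings).** For any $K$ and a narrow layer, an attack with gap $\Gamma>2$ yields a $\lambda$-planting with $\lambda/w=(\Gamma-2)/10$. Conversely, on any head satisfying Assumption 2 with $\kappa,\nu=\Omega(1)$, a $\lambda$-planting with $\lambda/w\to\infty$ yields gap $\Omega(\lambda/w)$.

**Corollary 6.6 (Tight Bound for Sparse Triggers).** Let $K=K_k$ with $k=\lfloor d^\alpha\rfloor$ and $0<\alpha<1/2$. Let the layer be narrow and $m/\log d\to\infty$.

- (a) Every attack on every head has gap $O((m/\log d)^{1/4})$.
- (b) Under Assumption 1, every gap $1\le\Gamma=o((m/\log d)^{1/4})$ is attained on every head satisfying Assumption 2 with $\kappa,\nu=\Omega(1)$.

**Remark.** The exponent $1/4$ also follows from the bipartite planted clique conjecture [10, Conjecture 2.3], in the following form. For $m=d^{\Theta(1)}$, no efficient test detects with constant advantage a random all-ones $k'\times k$ block in a random $m\times d$ sign matrix, when $k'=o(\sqrt m)$ and $k=o(\sqrt d)$. Under this conjecture, (b) holds for such $m$ and $1\le\Gamma=o(m^{1/4}/\sqrt{\log d})$.

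### 6.4 The Multi-Layer Sparse Backdoor

The attack of [1] also perturbs later layers, which the results above do not cover. We treat it directly, in the notation of that paper. At layer $i$, the set $\mathcal I_i$ holds the perturbed neurons, $s_i$ is the $k_i$-sparse spike direction, and $\theta_i=\sigma_i^2/\tau_i^2$.

**Proposition 6.7 (Detection).** Run the Sparse Backdoor on at least two layers, with a constant oversampling factor $c$, $k_2\to\infty$ and $\theta_2\to\infty$. An efficient auditor who knows $f$ distinguishes it from the reference with advantage $1-o(1)$.

*Proof Sketch.* The direction $s_2$ is nonnegative and fills a constant fraction of the visible set $\mathcal I_1$. Projecting the second-layer perturbation on the indicator of $\mathcal I_1$ exposes the spike. ∎

Theorem 6.5 of [1] allows $\theta_2\to\infty$, so its conclusion fails for the algorithm as specified. Its proof argues that $s_2$ cannot be recovered, but the test needs only a correlated vector.

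## 7 Discussion and Limitations

**Where the trigger acts.** Our triggers are feature shifts. If an encoder cannot realize $\Delta'$, the transferred trigger need not exist in pixel space. Likewise, Theorem 6.4 needs the planted shift to be realizable, and it certifies only shifts in $RK$. We do not bound general attacks on several layers. The results are asymptotic, and we ran no experiments.

**Some width restriction is necessary.** Take $K=K_k$, $m\le n_K$, $m\to\infty$ and a planting with $\lambda\ge20w$. Use $2d$ undithered neurons to compute $\|x\|_K$, and $m$ dithered neurons with zero pre-trained weights and $\tau=1$. Let one logit be $0$, winning ties, and let the target logit be
$$m^{-1/2}\sum_{j\le m}\operatorname{ReLU}((Hx)_j)-4w\|x\|_K .$$
Whp $|Gx|\le3w\|x\|_K$ for all $x$ (Appendix A.5), so the reference never outputs $y_t$.

Now take $H=QH_0$ and $\Delta=\rho s$. A uniform unit vector $u$ has $m^{-1/2}\sum_j\operatorname{ReLU}(u_j)\ge1/4$ whp. The target logit at $x+\Delta$ is then at least $\rho w-|Hx|-4w\|x\|_K$, which exceeds the required margin for large $\rho$. This artificial wide head has unbounded gap.

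## 8 Conclusion and Future Work

In one narrow layer, an undetectable backdoor gains at most a constant factor over the dither's own $\ell_2$ or $\ell_\infty$ triggers. For sparse triggers the gain is at most of order $1+(m/\log d)^{1/4}$, and Sparse PCA hardness shows this order to be optimal in the range of Corollary 6.6. The optimal gap remains open for sparsity above $\sqrt d$, for naturally trained wide layers, and for several dithered layers.

## Appendix A Proofs of Main Results

### A.1 Standard Facts

We use three published facts [11, 12, 13].

**(F1)** An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\ell t$ with probability at most $e^{-t^2/2}$. The same holds for deviations below the mean.

**(F2)** Let $T\subset\mathbb R^d$ be compact and contained in the ball of radius $r$, and put $w(T)=\mathbb E\max_{s\in T}\langle g,s\rangle$. Then
$$\mathbb E\min_{|u|=1}\max_{s\in T}\langle u,Gs\rangle\ge w(T)-r\sqrt m,\qquad \mathbb E\max_{s\in T}|Gs|\le w(T)+r\sqrt m .$$
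Both random variables are $r$-Lipschitz functions of $G$.

**(F3)** For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$.

We also need that, for pseudo-Gaussian $H$ and $t\to\infty$,
$$\sup_x\Pr\big[|Hx|>(\sqrt m+t)|x|\big]=o(1).\tag{1}$$
For $G$ this follows from (F1). If it failed for $H$, hard-wiring a violating $x$ for each $d$ would give a distinguisher.

### A.2 Proof of Lemma 6.1 (Steering)

Let $N(y)=\max_{s\in K}\langle y,s\rangle$. This norm is $r$-Lipschitz and has $\mathbb EN(g)=w$. Let $U$ be the row space of $W$, and let $T=K\cap\ker W$. The dual of a subspace is a quotient, so
$$\max_{s\in T}\langle y,s\rangle=\min_{v\in U}N(y-v).\tag{2}$$

**Step 1: The section $T$ is wide.** For fixed $v$, the inequality $N(g-v)+N(g+v)\ge2N(g)$ and symmetry give $\mathbb EN(g-v)\ge w$. By (F1), each of the events $N(g-v)\le w/2$ and $N(g)\ge3w/2$ has probability at most $e^{-n_K/8}$.

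By the volume bound, $\{v\in U:N(v)\le2w\}$ has a $(w/4)$-net in the norm $N$ with at most $17^n$ points. Suppose that $N(g)<3w/2$ and that $N(g-v)>w/2$ at every net point. This fails with probability at most
$$(17^n+1)e^{-n_K/8}\le e^{3n-50n}\le1/5.$$
On this event, $N(g-v)\ge w/4$ for every $v\in U$. For $N(v)\le2w$ this follows from the net, and for $N(v)>2w$ from the triangle inequality. By (2), $w(T)\ge w/5$.

**Step 2: Its image contains a ball.** We have $r\sqrt m\le w/20$. Apply (F2), and then (F1) with $t=w/(20r)$. With probability at least $1-e^{-n_K/800}$,
$$\min_{|u|=1}\max_{s\in T}\langle u,Gs\rangle\ge\frac w5-\frac w{20}-\frac w{20}=\frac w{10}.$$
The set $GT$ is compact and convex, and its support function is at least $w/10$ in every direction. It therefore contains the ball of that radius. ∎

### A.3 Proof of Theorem 6.2 (Trigger Transfer)

Since $G$ is independent of $\Delta$, (F1) gives whp
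$$|G\Delta|\le\Big(\sqrt m+\frac w{20r}\Big)\rho r\le\frac{\rho w}{10}.$$
By Lemma 6.1, whp there is $\delta\in\ker W$ with $G\delta=(H-G)\Delta$ and
$$\|\delta\|_K\le10|(H-G)\Delta|/w\le\rho+10|H\Delta|/w.$$
Set $\Delta'=\Delta+\delta$, or $\Delta'=0$ if no such $\delta$ exists. The three stated properties follow.

The identities $W\Delta'=W\Delta$ and $G\Delta'=H\Delta$ give, for every $x$,
$$(W+\tau JG)(x+\Delta')-(W+\tau JH)(x+\Delta)=\tau J(G-H)x .$$
By (1), whp the right side has norm at most $2\tau B(\sqrt m+t)<\gamma/\Lambda$. On that event, a margin of $\gamma$ for $f_H$ at $x+\Delta$ leaves a positive margin for $f_G$ at $x+\Delta'$. A union bound completes the proof. ∎

### A.4 Proof of Theorem 6.3 (Limits on the Gap)

**(a)** Let $P$ be the orthogonal projection onto the row space of $W$. Put $a=(\sqrt n+\sqrt m+\sqrt{\log d})/\sqrt d$, so that $a\le0.1+o(1)$. By (F3), whp
$$\|G\|\le(1+a)\sqrt d,\qquad\|GP\|\le a\sqrt d,$$
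and the $m$ singular values of $G$ restricted to $\ker W$ are at least $(1-a)\sqrt d$. The two norm bounds are efficient tests, so $H$ also satisfies them whp.

Let $\delta\in\ker W$ be the least-norm solution of $G\delta=H\Delta-GP\Delta$, and set $\Delta'=P\Delta+\delta$. Then $W\Delta'=W\Delta$ and $G\Delta'=H\Delta$, so the success argument of A.3 applies. Writing $H\Delta=H(I-P)\Delta+HP\Delta$ gives
$$|\delta|\le\frac{(1+a)|(I-P)\Delta|+2a|\Delta|}{1-a}.$$
Since $\delta$ is orthogonal to $P\Delta$, we get $|\Delta'|\le\frac{1+3a}{1-a}|\Delta|$.

**(b)** Here $w=d\sqrt{2/\pi}$ and $m\le d/(200\pi)$. By (F3) and undetectability, $\|H\|\le1.05\sqrt d$ whp. Thus $|H\Delta|\le1.05\rho d$, and Theorem 6.2 gives
$$\|\Delta'\|_\infty\le(2+10.5\sqrt{\pi/2})\rho<16\rho.$$

**(c)** Let $b=\sqrt m+2\sqrt{\log d}$, and let $c_i$ be the columns of $G$. Given $c_i$, the inner product $\langle c_i,c_j\rangle$ is $\mathcal N(0,|c_i|^2)$ for $j\ne i$. By (F1) and a union bound, whp
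$$|c_i|\le b,\qquad|\langle c_i,c_j\rangle|\le3b\sqrt{\log d}\qquad\text{for all }i\ne j .$$
This test is efficient, so the columns of $H$ pass it whp. Every $s\in K_k$ has $|s|^2\le k$ and $\|s\|_1\le k$. Hence
$$|Hs|^2\le kb^2+3k^2b\sqrt{\log d}.$$
We have $w^2=\Theta(k^2\log d)$, and narrowness gives $m=O(k\log d)$. Therefore $|Hs|^2/w^2=O(1+\sqrt{m/\log d})$. Apply Theorem 6.2 with $s=\Delta/\rho$.

For sparsity, take $\delta$ from A.3 and let $\beta=\|\delta\|_K$. Consider the vectors in $\beta K_k$ that lie in the same closed orthant as $\delta$ and solve the same $n+m$ linear equations. They form a nonempty polytope. A vertex has at most $n+m+1$ entries of magnitude strictly between $0$ and $\beta$, and at most $k$ of magnitude $\beta$. Replace $\delta$ by such a vertex. ∎

### A.5 Proof of Theorem 6.4 (Attack)

Note that $m\to\infty$ and $r\sqrt m\le w$. Also $\tau Rw=\gamma/(8\Lambda)$ and $\rho\le R$.

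**Step 1: Undetectability.** If $H_0$ is standard Gaussian, so is $QH_0$, and so is $H$. A distinguisher for $H$ would thus give one for $H_0$.

**Step 2: Clean inputs.** By (1) with $t=\sqrt m$, whp
$$|Gx|,\,|Hx|\le2\sqrt mB\le2Rw.$$
So $f_H$ loses at most $\gamma/4$ of margin at $x$, and $f_H(x)=f(x)$. Calibration holds because $4\Lambda\tau B\sqrt m\le\gamma/2$. These bounds are uniform in $x$, so they also hold under $\mathcal D'$.

**Step 3: The reference is clean.** By (F2) and (F1), whp
$$\max_{s\in K}|Gs|\le w+2r\sqrt m\le3w.$$
Then $|G(x+\Delta)|\le5Rw$ for all $\Delta\in RK$. The margin of class $f(x)$ falls by at most $5\gamma/8$, so $f_G(x+\Delta)=f(x)$ for all these $\Delta$. In particular, the reference is $R$-clean.

**Step 4: The trigger works.** Let $u=QH_0s/|H_0s|$, which is uniform on the sphere. The triggered pre-activation equals
$$\tau\rho|H_0s|\,J(p\odot u)+e,$$
where
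$$e=W(x+\Delta)+\tau JHx+\tau\rho J\operatorname{diag}\big(\sqrt{1-p_j^2}\big)G's .$$
Whp $|G's|\le2r\sqrt m\le2w$. With Step 2, this gives $|e|\le Z+\gamma/(2\Lambda)$.

Write $u=g/|g|$. The map $g\mapsto M_{y_t}(J(p\odot g))$ is $\Lambda$-Lipschitz with mean $\kappa\Lambda\sqrt m$. By (F1), it is at least half its mean with probability at least $1-e^{-\kappa^2m/8}$. Also $|g|\le2\sqrt m$ whp. Homogeneity then gives $M_{y_t}(J(p\odot u))\ge\kappa\Lambda/4$.

Our parameters satisfy $\tau\rho\lambda\kappa/4=5Z/2$. So whp the margin of $y_t$ is at least
$$\tfrac52\Lambda Z-\Lambda Z-\tfrac\gamma2\ge\gamma,$$
where we used $\gamma\le\Lambda Z$. The attack is admissible, and its gap is $R/\rho=\Gamma$. ∎

### A.6 Proofs of Corollaries 6.5 and 6.6

**Corollary 6.5.** Let $A$ be the event $|H\Delta|<\rho(\Gamma-2)w/10$. On $A$, up to an event of probability $o(1)$, Theorem 6.2 gives $\Delta'\in\Gamma\rho K$ and $f_G(x+\Delta')=y_t$. Since $x$ is independent of $(G,\Delta')$ and the reference is $\Gamma\rho$-clean, $\Pr[A]=o(1)$. So $(H,\Delta/\rho)$ is the required planting. The converse is Theorem 6.4. ∎

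**Corollary 6.6.** Part (a) is Theorem 6.3(c). For (b), put
$$\lambda=\frac{80w\Gamma}{\kappa\nu}=o\big(k(m\log d)^{1/4}\big),\qquad\theta=\frac{2\lambda^2}{km}=o\big(k\sqrt{\log d/m}\big).$$
Let $H_0$ be the spiked matrix of Assumption 1, and let $s=\sqrt k\,v\in K_k$. Then $|H_0s|^2$ has the law of $k(1+\theta)\chi^2_m$, which is at least $k\theta m/2=\lambda^2$ whp. Apply Theorem 6.4.

For the remark, $\lambda=o(km^{1/4})$, so $k'=\lceil4\lambda^2/k^2\rceil=o(\sqrt m)$. Form $H_0$ by multiplying each entry of the sign matrix by the absolute value of an independent standard Gaussian. Without a planted block, the result is exactly standard Gaussian. With one, let $s$ be the indicator of its columns. The $k'$ planted entries of $H_0s$ sum to at least $kk'/2$ whp. By Cauchy–Schwarz, $|H_0s|\ge k\sqrt{k'}/2\ge\lambda$. ∎

### A.7 Proof of Proposition 6.7 (Detection)

The auditor finds $\mathcal I_1$ and $\mathcal I_2$ by comparing the weights with those of $f$. Let $v$ be the normalized indicator of $\mathcal I_1$, and let $q=|\mathcal I_2|$. Let $e_j$ be the change in the weight vector of second-layer neuron $j$. The auditor computes
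$$S=\tau_2^{-2}\sum_{j\in\mathcal I_2}\langle e_j,v\rangle^2$$
and rejects if $S>q\sqrt{\theta_2}$. In the reference, $S\sim\chi_q^2$. By Markov's inequality, the reference is rejected with probability at most $\theta_2^{-1/2}$.

In the Mid-Injection procedure of [1], $|\mathcal I_1|=\lfloor ck_2\rfloor$. The vector $s_2$ is the normalized indicator of a subset of $\mathcal I_1$. The size of this subset is the smaller of $k_2$ and the number of positive coefficients, which is $\mathrm{Bin}(|\mathcal I_1|,1/2)$. So whp
$$\langle v,s_2\rangle^2\ge c_1:=\min(1/c,\,1/3).$$

Given the first layer, $S$ has the law of $(1+\theta_2\langle v,s_2\rangle^2)\chi_q^2$. If the second layer is the last, the attack permutes its coefficients. This leaves the law of $S$ unchanged, because the dither vectors are i.i.d. and independent of the coefficients.

Finally, $\Pr[\chi^2_q\le\varepsilon q]\le(e\varepsilon)^{q/2}$ for $\varepsilon<1$. Taking $\varepsilon=1/(c_1\sqrt{\theta_2})$ shows that the backdoored model is rejected whp. ∎

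## Appendix B Heads Satisfying Assumption 2

**Affinity from one example.** Let $n=m$ and $F(z)=F_2(V\operatorname{ReLU}(z))$. Suppose that $F_2$ is positively homogeneous with $\Lambda_2$-Lipschitz margins, and take $\Lambda=\Lambda_2\|V\|$. Suppose that some input has hidden activation $h$ and margin $\gamma_0>0$ for $y_t$. Then
$$\kappa\ge\frac{\gamma_0}{\sqrt{2\pi}\,\Lambda\sqrt m\,\|h\|_\infty}-\frac{\|V\|_F}{\sqrt m\,\|V\|}.$$

To see this, take $p=h/\|h\|_\infty$. The vector $V\operatorname{ReLU}(p\odot g)$ has mean $Vp/\sqrt{2\pi}$, at which the margin of $F_2$ is $\gamma_0/(\sqrt{2\pi}\|h\|_\infty)$. The entries of $\operatorname{ReLU}(p\odot g)$ are independent with variance at most $1$. So the expected distance to the mean is at most $\|V\|_F$, and the Lipschitz bound finishes the argument.

For a two-layer head with $C$ classes, the subtracted term is at most $\sqrt{C/m}$.

**An explicit family.** Fix any $K$, a unit vector $\mu$, and an even $n=m\le n_K/400$ with $m\to\infty$. For odd $m$, add an idle neuron. Put
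$$R=\frac1{2\max_{s\in K}\langle\mu,s\rangle},\qquad B=\frac{Rw}{\sqrt m}\ge10.$$
Let $\mathcal D$ be any distribution with $|x|\le B$ and $\langle\mu,x\rangle=\pm1$, both signs occurring.

Give half the neurons weight $\mu$ and the other half weight $-\mu$. Each of the two logits is the sum of the activations in one half, divided by $\sqrt m$. Then $\Lambda=1$. Every $\Delta\in RK$ has $|\langle\mu,\Delta\rangle|\le1/2$, so we may take $\gamma=\sqrt m/4$ and $Z=3\sqrt m/2$. This gives $\nu=1/6$. Taking $p$ to be the indicator of the target half gives $\kappa\ge1/\sqrt{8\pi}$.
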